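# Residual Signs and Lack of Fit in Poisson Regression Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The Poisson regression tree of Chaudhuri, Lo, Loh and Yang splits a node along the covariate on which the residual signs cluster most, on the premise that the fit is worst in that direction. This premise is examined for $d\ge2$ independent uniform covariates and a log mean that is monotone and curved in one covariate and linear, with nonzero slopes, in the rest. For counts of fixed size it fails for every nonrandom monotone residual that is negative at zero counts. The correctly modelled covariates are cut at least as finely as the misfitted one, up to a constant, and every pruned subtree has squared error at least of order $n^{-4/(d+4)}$. For counts of order $\tau\to\infty$ and large enough samples, the tree follows the misfit down to size $\tau^{-1}$ with Pearson or deviance residuals and down to $\tau^{-2}$ with adjusted Anscombe residuals. Higher-order adjustments reach $\tau^{-d}$ and stop there. With randomized signs and $\tau$ above a constant, some subtree has squared error $O\{(\log n/n)^{4/5}\}$.

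*Key words and phrases:* Anscombe residual, curse of dimensionality, lattice distribution, partially linear model, randomized residual, recursive partitioning.

## 1 Introduction: motivation and main ideas

Suppose that a count $Y$ is regressed on a vector $X$ by fitting a loglinear model in each node of a binary tree. The reason for fitting such a model, instead of a constant, is to save splits. A covariate whose effect is loglinear is already accounted for, and the splits can be spent on the others.

The algorithm of Chaudhuri, Lo, Loh and Yang (1995), called CLLY below, is designed to do this. It groups the cases in a node by the signs of their residuals and splits on the covariate that best separates the groups. Their Remark 1 reads that covariate as the direction of greatest lack of fit. Their Remark 2 reports, on empirical grounds, that the adjusted Anscombe residual of Pierce and Schafer (1986) gives better splits than the usual residuals. Their consistency theorem places conditions on the partition and does not address either point.

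We ask how small a lack of fit the sign of a count residual can locate. The obstacle is that $Y$ is an integer. Over a short range of fitted values, the residual is nonnegative exactly when $Y\ge k$ for one fixed $k$. The probability of this event increases with the mean, whether or not the model is right. The signs therefore respond to the slope of the regression as well as to its misfit.

We work with uniform covariates and a log mean that is monotone and curved in $x_1$ and has nonzero linear effects in $x_2,\dots,x_d$. There are three findings.

1. For counts of fixed size, slope eventually dominates misfit. With any nonrandom monotone residual that is negative at zero counts, every pruning of the tree has squared error at least of order $n^{-4/(d+4)}$. Splitting on $x_1$ alone would give $n^{-4/5}$, up to a logarithm.

2. For counts of large order $\tau$, the choice of residual matters. Given enough data, the first split on a correctly modelled covariate comes when the misfit in the log mean has size $\tau^{-\min(q,d)}$, where $q$ is an order attached to the residual. The usual residuals have $q=1$ and the adjusted Anscombe residual has $q=2$.

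3. Randomizing the signs removes the obstacle once $\tau$ exceeds a constant.

That discrete residuals have no fixed null distribution is well known; see Dunn and Smyth (1996) and Yang (2019). The closest work on trees is that of Chan and Loh (2004), who use a trend-adjusted test to separate linear from nonlinear effects when the response is binary. Loh (2002) corrects a selection bias of the opposite kind, against linear regressors, in least squares trees. Schlosser, Hothorn and Zeileis (2019) show by simulation that taking signs loses power. None of these papers derives a rate of convergence.

Tan, Agarwal and Yu (2022) obtain $d$-dimensional lower bounds in additive models for trees that fit constants on an independent sample. There the loss comes from the model in the nodes. Here that model is adequate, the loss comes from the split rule, and the same data are used throughout. Raymaekers, Rousseeuw, Verdonck and Yao (2024) prove that a least squares tree can benefit from linearity. Bettinger, Portier and Saumard (2026) study the importance of regularly shaped cells for optimal rates. In our problem the good cells are long and thin, and the algorithm does not keep producing them.

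Section 2 describes the model and the algorithm. Sections 3, 4 and 5 give the three findings in turn. Proofs are in the Appendix.

## 2 Poisson regression trees

Let $(Y_1,X_1),\dots,(Y_n,X_n)$ be independent copies of $(Y,X)$. The regressor is uniform on $[0,1]^d$, $d\ge2$, and given $X=x$ the response is Poisson with mean

$$m(x)=\tau\exp\Big\{h(x_1)+\sum_{j=2}^d\beta_jx_j\Big\}. \tag{1}$$

**Condition 1** *The function $h$ is twice continuously differentiable on $[0,1]$, neither $h'$ nor $h''$ has a zero, and $\beta_j\ne0$ for all $j$.*

A residual that increases with $y$, decreases with the fitted mean $\hat m$, and is nonnegative for large $y$ has a nondecreasing *threshold* $\kappa$: it is nonnegative exactly when $y\ge\kappa(\hat m)$. The Pearson, deviance and unadjusted Anscombe residuals have $\kappa(m)=m$. The adjusted Anscombe residual has the sign of $y^{2/3}-\hat m^{2/3}+\hat m^{-1/3}/9$, so that

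$$\kappa(m)=m\{1-1/(9m)\}_+^{3/2}=m-\frac16+\frac1{216m}+O(m^{-2}). \tag{2}$$

**Condition 2** *The threshold $\kappa$ is finite and nondecreasing, and $\kappa(m_0)>0$ for some $m_0<\min_x m(x)$.*

For (2) this says that the means exceed $1/9$. A node whose fitted means are all below $1/9$ has only one sign and cannot be split.

The CLLY algorithm treats a node $t$ as follows.

1. The loglinear model in $x_1,\dots,x_d$ is fitted by maximum likelihood, giving $\hat m_t$.
2. The cases are grouped by $S_i=1\{Y_i\ge\kappa(\hat m_t(X_i))\}$.
3. For each covariate, two pooled two-sample $t$-statistics are computed. One uses the covariate itself. The other, Levene's, uses its absolute deviations from the group means.
4. The covariate with the largest absolute statistic is cut at the average of its two group means.

Ties may be broken in any way. A node is terminal if one group is empty or if it has fewer cases than a preset number, which we take to be at most $\sqrt n$. If the likelihood in a small node has no maximizer, we use the limiting fitted values, which still solve the likelihood equations.

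A *pruned subtree* $T$ is any subtree containing the root, and $\hat m_T$ is its piecewise fit. We write $w_j(t)$ for the side lengths of a node, $\delta(t)$ for the largest of them, and $|t|$ for the volume.

**Remark 1.** Let $Q(k,m)$ be the probability that a Poisson variable with mean $m$ is at least $k$, and put $k(m)=\lceil\kappa(m)\rceil$. If the fit is perfect and the log mean is $u$, then $S=1$ with probability

$$f(u)=Q\{k(e^u),e^u\}.$$

This function is a sawtooth. It drops at the jumps of $k$. Between the jumps, with $m=e^u$ and $k\ge1$,

$$f'(u)=m^ke^{-m}/(k-1)!>0. \tag{3}$$

The question is how much of the sawtooth survives averaging over a node.

## 3 Counts of fixed size

In this section $\tau$ is fixed. Let $V_n=(\log^2n/n)^{d/(d+2)}$.

**Theorem 1** *Suppose that Conditions 1 and 2 hold. For every $\varepsilon>0$ there is $c>0$ such that, with probability tending to one, all $x$ outside a set of volume $\varepsilon$ have the following property. Every node $t\ni x$ with $|t|\ge V_n$ satisfies*

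$$w_1(t)\ge c\max_jw_j(t).$$

Thus the tree cannot refine the one covariate that needs it without refining all the others as much. No upper bound is placed on the range of the means, so a node may contain many teeth of the sawtooth.

**Theorem 2** *Suppose that Conditions 1 and 2 hold. There is $c>0$ such that, with probability tending to one, every pruned subtree $T$ satisfies*

$$\frac1n\sum_{i=1}^n\{\hat m_T(X_i)-m(X_i)\}^2\ge c\,n^{-4/(d+4)}.$$

The bound covers cross-validation, and even a pruning rule that knows $m$. It holds for each model of the form (1), however smooth $h$ is. Adding a covariate whose effect is exactly loglinear costs a full dimension.

**Remark 2.** The exponent cannot be improved in general. Suppose that $k$ takes a single value at all fitted means in nodes of volume at least $V_n$. Step 1 in the proof of Theorem 1 then applies to every such node and every covariate, and shows that the side being cut is comparable to the longest. All sides therefore stay comparable. By Lemma 1(c), stopping at volume $(\log n/n)^{d/(d+4)}$ gives squared error $O\{(\log n/n)^{4/(d+4)}\}$.

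## 4 Large counts

We now let $\tau=\tau_n\to\infty$, with $h$ and $\beta$ fixed. Ramanujan's expansion (Watson 1929) states that $Q(k,k)=\frac12+\theta_kk^ke^{-k}/k!$, where $\theta_k$ has an asymptotic series in $1/k$ beginning $\frac13+\frac4{135k}$. Combine it with Stirling's series and the identity

$$Q(k,m)=Q(k,k)-\int_m^k\frac{s^{k-1}e^{-s}}{(k-1)!}\,ds.$$

This gives, for each $I$ and uniformly for bounded $k-m$,

$$Q(k,m)=\frac12+(2\pi m)^{-1/2}\sum_{i<I}m^{-i}P_i(k-m)+O(m^{-I-1/2}). \tag{4}$$

The $P_i$ are polynomials, with $P_0(x)=\frac13-x$ and $P_1(x)=\frac{x^3}6-\frac x{12}+\frac1{540}$.

Since $P_0'=-1$, there is a unique formal series $x(m)=\sum_{i\ge0}c_im^{-i}$ for which

$$\int_0^1\sum_im^{-i}P_i\{x(m)+s\}\,ds=0 .$$

Its first coefficients are $c_0=-1/6$ and $c_1=-19/3240$. We say that a nondecreasing threshold has *order* $q\ge1$ if, for some $\gamma\ne0$,

$$\kappa(m)=m+\sum_{i=0}^{q-1}c_im^{-i}+\{\gamma+o(1)\}m^{1-q}\qquad(m\to\infty).$$

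Thresholds of every order exist. The threshold $\kappa(m)=m$ has order 1. The threshold (2) has order 2, with $\gamma=17/1620$, and would have order 1 if $1/9$ were replaced by any other constant.

Call a node a *slab* if $w_j=1$ for all $j\ge2$. Let $\omega(x)$ be the width $w_1$ of the first node on the path to $x$ that is not split on $x_1$. This node is a slab, and the error of the population loglinear fit to $\log m$ on it has exact order $\omega(x)^2$.

**Theorem 3** *Suppose that Condition 1 holds and that $\kappa$ has order $q$. Put $\nu=\min(q,d)$, and assume that $\tau\to\infty$ and $n/(\tau^{5\nu/2-1}\log n)\to\infty$.*

*(a) There is $C$ such that, with probability tending to one, $\omega(x)^2\le C\tau^{-\nu}$ for all $x$.*

*(b) For every $\varepsilon>0$ there is $c>0$ such that, with probability tending to one, $\omega(x)^2\ge c\tau^{-\nu}$ for all $x$ outside a set of volume $\varepsilon$.*

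*(c) If $d=2$, part (b) holds with $\nu=2$ for every nondecreasing $\kappa$ with $\kappa(m)-m$ bounded, provided that $\tau\to\infty$ and $n/(\tau^4\log n)\to\infty$.*

The nodes in question have at least a multiple of $n^{2/3}$ cases. So in (a) and (b) the run of correct splits ends with a wrong split, and not for lack of data.

The Anscombe adjustment therefore squares the size of the misfit that the tree can follow. With two covariates, no other bounded adjustment improves on this order. With more covariates, further terms of the series help until $q=d$.

For smaller samples the tree has the one-dimensional rate.

**Corollary 1** *Suppose that Condition 1 holds, $\kappa$ has order $q$, and $\tau\le n\le\tau^{5\nu/2-1}\log n$. With probability tending to one, some pruned subtree satisfies*

$$\sup_x|\log\hat m_T(x)-\log m(x)|^2\le C\{\log n/(n\tau)\}^{4/5}.$$

Table 1: Effect of the residual when counts are of order $\tau$

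| Residual | Misfit at the first wrong split | Largest $n/\log n$ in Corollary 1 |
|---|---|---|
| Pearson, deviance, Anscombe | $\tau^{-1}$ | $\tau^{3/2}$ |
| Adjusted Anscombe | $\tau^{-2}$ | $\tau^{4}$ |
| Order $q\ge d$ | $\tau^{-d}$ | $\tau^{5d/2-1}$ |

## 5 Randomized signs

Let $U_1,\dots,U_n$ be independent uniform variables on $(0,1)$, independent of the data. Let $\tilde\kappa(m)$ be the median of $Y+U$ when $Y$ is Poisson with mean $m$. It is nondecreasing, and $\tilde\kappa(m)-m$ is bounded; Coeurjolly and Rousseau-Trépanier (2019) give its expansion. Replace step 2 by

$$S_i=1\{Y_i+U_i\ge\tilde\kappa(\hat m_t(X_i))\}.$$

This is the sign of the randomized quantile residual of Dunn and Smyth (1996). It makes $f\equiv\frac12$.

**Theorem 4** *Suppose that Condition 1 holds. There is $\tau_0$ such that the following holds for each fixed $\tau\ge\tau_0$. With probability tending to one, the tree grown with randomized signs has a pruned subtree that splits only on $x_1$ and satisfies*

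$$\sup_x\{\hat m_T(x)-m(x)\}^2\le C(\log n/n)^{4/5}.$$

For such $\tau$, Theorems 2 and 4 show that adding noise to the signs improves the rate of the best subtree.

**Remark 3.** Corollary 1 and Theorem 4 assert that a good subtree exists. We do not analyze whether cross-validation finds it. Nor do we treat dependent covariates, or the smoothed pseudo-residuals that CLLY use for logistic regression.

## Appendix: proofs

Constants $c,C$ may depend on $d,h,\beta$ and $\kappa$. In the proofs of Theorems 1 and 2 they may also depend on $\tau$. Elsewhere $\tau\ge1$ and they do not.

A box $t$ is *large* if $n|t|\ge\log^2n$. Put $\rho_t=\{\log n/(n|t|)\}^{1/2}$, and let $N_t$ be the number of cases in $t$. We rescale $t$ to coordinates $v\in[-\frac12,\frac12]^d$. Integrals and $L^1$ norms on $t$ refer to $dv$.

Let $\ell_t$ be the affine function of $x_1$ for which $e^h-e^{\ell_t}$ is orthogonal to $1$ and $x_1$ on the first side of $t$. Put $r_t=h-\ell_t$ and $m_t^*=me^{-r_t}$. Because $m-m_t^*$ is a product of functions of single coordinates, it is orthogonal on $t$ to all affine functions. Thus $m_t^*$ is the population fit. Orthogonality forces $r_t$ to change sign twice. Since $r_t''=h''$,

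$$cw_1^2\le\sup|r_t|\le Cw_1^2,\qquad\sup|r_t'|\le Cw_1 .$$

**Lemma 1** *With probability tending to one, the following hold simultaneously.*

*(a) For every large $t$, $|N_t/(n|t|)-1|\le C\rho_t$. Relative frequencies in $t$ are within $C\rho_t$ of the corresponding conditional probabilities for all boxes, and for their intersections with sets $\{y\ge\kappa(e^{\ell(x)})\}$ or $\{|\log m(x)-\ell(x)|\ge b\}$, where $\ell$ is affine and $b$ is real. The same holds for randomized signs.*

*(b) For every box $t$ and affine $\phi$,*

$$\Big|\sum_{X_i\in t}\{Y_i-m(X_i)\}\phi(X_i)\Big|\le C\sup_t|\phi|\,\{(\tau N_t\log n)^{1/2}+\log n\}.$$

*(c) For every large $t$, $\sup_t|\log\hat m_t-\log m_t^*|\le C(\tau^{-1/2}+w_1^2)\rho_t$.*

*(d) Every cut of a large node lies in the middle three-fifths of the side being cut.*

Proof: As $\kappa$ is monotone, $y\ge\kappa(e^{\ell(x)})$ compares $\ell(x)$ with a number depending only on $y$. So the sets in (a) pick out at most $n^{C}$ subsets of $n$ points, with $C$ depending only on $d$. For such a class, the relative form of the Vapnik–Chervonenkis inequality (Anthony and Shawe-Taylor 1993) gives

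$$|P_n(A)-P(A)|\le C[\{P(A)\log n/n\}^{1/2}+\log n/n]$$

uniformly, with probability tending to one. This proves (a).

For (b), condition on the $X_i$. Boxes pick out at most $(n+1)^{2d}$ subsets. For each, apply Bernstein's inequality to the constant function and to the rescaled coordinates of its bounding box.

For (c), consider the score at $m_t^*$ in the basis $(1,v)$, divided by $\tau N_t$. The part due to $Y_i-m(X_i)$ is $O(\tau^{-1/2}\rho_t)$ by (b). The part due to $m-m_t^*$ is $O(w_1^2\rho_t)$, by (a) and integration by parts in each coordinate. By (a), the information matrix divided by $\tau N_t$ is bounded below on a unit ball about $m_t^*$. Concavity of the loglikelihood gives (c).

Finally, the overall mean of $v_j$ is $O(\rho_t)$ and lies between the two group means. Their average is therefore at most $\frac14+O(\rho_t)$ in absolute value. This proves the lemma.

From now on we work on the event of Lemma 1, with $n$ large. Let $p_t=Q\{k(\hat m_t),m\}$, regarded as a function of $v$. For any function $p$ of $v$, define

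$$a_j(p)=\int pv_j,\qquad b_j(p)=\int p\,(|v_j|-\tfrac14),\qquad s_j(p)=|a_j(p)|+|b_j(p)|.$$

A pooled $t$-statistic is, in absolute value, an increasing function of the absolute sample correlation between $S$ and the variable tested. Let $R_j$ be the larger of the two absolute correlations for $x_j$. The algorithm maximizes $R_j$.

**Lemma 2** *If $t$ is large and $\int p_t$ is bounded away from $0$ and $1$, then*

$$c\,s_j(p_t)-C\rho_t\le R_j\le C\{s_j(p_t)+\rho_t\}.$$

Proof: By Lemma 1(a), the sample covariance of $S$ and $v_j$ is $a_j+O(\rho_t)$, and both group means are $O(|a_j|+\rho_t)$. Levene's variable thus differs from $|v_j|$ by $O(|a_j|+\rho_t)$, and its covariance with $S$ is $b_j+O(|a_j|+\rho_t)$. This gives the lower bound. If $|a_j|$ is small, all the variances are bounded below, which gives the upper bound. Otherwise the upper bound follows from $R_j\le1$.

The next lemma shows that the sawtooth cannot be averaged away.

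**Lemma 3** *Let $\gamma_1,\dots,\gamma_s$ be fixed nonzero numbers, and let $F(u)=\int f(u+\gamma\cdot v)\,v_1\,dv$, the integral being over $[-\frac12,\frac12]^s$.*

*(a) $F$ has finitely many zeros in any compact interval on which $k(e^{u+\gamma\cdot v})\ge1$ for all $v$.*

*(b) Suppose that $\kappa(m)-m$ is bounded and $\tau$ is large. Among the $u$ with $u-\log\tau$ in a fixed bounded interval, those with $|F(u)|\le\eta\tau^{-1/2-s}$ have measure at most $C\eta^{1/(s+1)}$.*

Proof: Define the operators

$$\Delta_lg(u)=\frac{g(u+\gamma_l/2)-g(u-\gamma_l/2)}{\gamma_l},\qquad Mg(u)=\frac{g(u+\gamma_1/2)+g(u-\gamma_1/2)}2 .$$

The derivative of $\int g(u+\gamma_lv)\,dv$ is $\Delta_lg$. The derivative of $\int g(u+\gamma_1v)v\,dv$ is $\gamma_1^{-1}\{Mg-\int g(u+\gamma_1v)\,dv\}$. Call $u$ exceptional if $u+\gamma\cdot v$ is a jump point of $k(e^{\,\cdot})$ for some corner $v$ of the cube. Between exceptional points,

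$$F^{(s+1)}=\gamma_1^{-1}\Delta_2\cdots\Delta_s(Mf'-\Delta_1f). \tag{5}$$

In (a) there are finitely many exceptional points. On an interval between two of them, the value of $k$ at each corner is fixed, so (5) extends to an entire function of $u$. Let $u\to\infty$ in this extension.

The operator $\Delta_1$ removes constants, and $1-Q(k,m)$ is $e^{-m}$ times a polynomial of degree $k-1$. Exactly one corner has the smallest mean $\mu$. By (3), it contributes a nonzero multiple of $\mu^ke^{-\mu}$, which dominates all other terms. So $F$ agrees on the interval with a nonzero entire function, and (a) follows.

In (b), Stirling's formula and (3) give $f'(u)=\{1+o(1)\}e^{u/2}/\sqrt{2\pi}$, while $f$ is bounded. The operators $M$ and $\Delta_l$ multiply $e^{u/2}$ by nonzero constants. Hence $|F^{(s+1)}|\ge c\sqrt\tau$ on each of the $O(\tau)$ intervals between exceptional points.

If $|F^{(s+1)}|\ge\lambda$ on an interval, then the part of it where $|F|\le b$ has measure at most $C(b/\lambda)^{1/(s+1)}$ (Carbery, Christ and Wright 1999). Summing over the intervals proves the lemma.

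**Proof of Theorem 1:** All nodes considered have volume at least $V_n$. For these, $\rho_t\le\delta(t)/\sqrt{\log n}$. The function $k(e^u)$ has finitely many jumps in the relevant range.

*Step 1: small nodes.* Let $E_0$ be the set of $x$ for which $\log m(x)$ is within $C_1\delta_0$ of a jump. Choose $C_1$ so that, by Lemma 1(c), $k(\hat m_t)$ is constant on $t$ whenever $t$ contains some $x\notin E_0$ and $\delta(t)\le\delta_0$. Choose $\delta_0$ so small that $|E_0|\le\varepsilon/2$.

On such a node $p_t=Q(k,m)$ with a fixed $k\ge1$. By (3), $cw_j\le s_j(p_t)\le Cw_j$ for every $j$. If the node is split on $x_1$, Lemma 2 gives $\delta(t)\le C\{w_1(t)+\rho_t\}$, and hence

$$w_1(t)\ge c\,\delta(t). \tag{6}$$

It remains to show that a bounded number of splits on $x_1$ brings most points into small nodes.

*Step 2: a lower bound for the spurious signal.* Let $B\subset[0,1]^{d-1}$ be a box, possibly with sides of length zero, that has a side of length at least $\delta_0$. Let $L_{B,x_1}(v)$ be $\log m(x_1,\cdot)$ on $B$ in rescaled coordinates. It is affine and does not depend on $v_1$. Put

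$$\Lambda(B,x_1)=\max_{j\ge2}|a_j(f\circ L_{B,x_1})|.$$

The set on which $L_{B,x_1}$ is within $\eta$ of a jump has measure at most $C\eta/\delta_0$. This has two consequences. First, $\Lambda$ is continuous. Second, if $\log m$ and $\log\hat m_t$ are both within $\eta$ of $L_{B,x_1}$ on a rescaled node $t$, then

$$\|p_t-f\circ L_{B,x_1}\|_1\le C\eta/\delta_0. \tag{7}$$

By Lemma 3(a) and the strict monotonicity of $h$, each $\Lambda(B,\cdot)$ has finitely many zeros. The boxes $B$ form a compact set. Therefore

$$\vartheta(\eta)=\sup_B|\{x_1:\Lambda(B,x_1)\le\eta\}|\to0\quad\text{as }\eta\to0 .$$

Choose $\eta_l>0$ with $2^d5^l\vartheta(\eta_l)\le\varepsilon2^{-l-1}$ for $l\ge1$.

Let $t_l(x)$ be the node at which the path to $x$ is split on $x_1$ for the $l$th time, if there is one. By Lemma 1(d), its width $w_1$ lies between $5^{1-l}$ and $(4/5)^{l-1}$. For $W\subset\{2,\dots,d\}$, let $B_l^W(x)$ have the sides of $t_l(x)$ for $j\in W$ and the sides $\{x_j\}$ for the other $j\ge2$.

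Let $E_1$ be the set of $x$ such that, for some $l$ and $W$, the box $B_l^W(x)$ has a side of length at least $\delta_0$ and $\Lambda\{B_l^W(x),x_1\}\le\eta_l$. For fixed $l$ the nodes $t_l(x)$ are disjoint. Within one of them, $B_l^W(x)$ does not depend on $x_1$. Fubini's theorem gives $|E_1|\le\sum_l2^d5^l\vartheta(\eta_l)\le\varepsilon/2$.

*Step 3: choosing a scale.* Choose integers $J(l)$ so that $\sigma_l=(4/5)^{J(l)-1}$ is less than $\delta_0$ and less than a small constant times $\delta_0\eta_l$. We claim that there is an integer $K$ with the following property. For any nondecreasing sequences of nonnegative integers $n_j(1),\dots,n_j(K)$, $2\le j\le d$, there are $l<l'\le K$ with $l'\ge J(l)$ such that, for each $j$,

$$n_j(l')=n_j(l)\quad\text{or}\quad n_j(l')\ge J(l).$$

This is a form of the finite convergence principle (Tao 2008). If it failed for all $K$, a subsequence of counterexamples would converge termwise to nondecreasing sequences with values in $\{0,1,\dots,\infty\}$. Take $l$ beyond which the bounded limit sequences are constant. Then take $l'>\max\{l,J(l)\}$ at which the others exceed $J(l)$. This pair works for all late counterexamples, a contradiction.

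*Step 4: reaching a small node.* Let $x\notin E_1$, and suppose that $t_K(x)$ exists and $\delta\{t_K(x)\}>\delta_0$. Apply Step 3 with $n_j(l)$ equal to the number of splits on $x_j$ above $t_l(x)$. Put $W=\{j:n_j(l')=n_j(l)\}$ and $t=t_{l'}(x)$.

Every side of $t$ outside $W$, including the first, has length at most $\sigma_l$. So the longest side belongs to $W$. By Lemma 1(c) and (7), $p_t$ is within $C(\sigma_l+\rho_t)/\delta_0$ in $L^1$ of $f\circ L$, where $L=L_{B_l^W(x),x_1}$.

Now $s_1(f\circ L)=0$, while $s_j(f\circ L)>\eta_l$ for some $j\ge2$. Also, $f\circ L$ is bounded away from $0$ and $1$. Lemma 2 gives $R_j>R_1$ for large $n$. This is impossible, because $t$ is split on $x_1$. Hence $\delta\{t_K(x)\}\le\delta_0$.

Finally, let $x\notin E_0\cup E_1$ and $t\ni x$. If there are fewer than $K$ splits on $x_1$ above $t$, then $w_1(t)\ge5^{-K}$. Otherwise let $t'$ be the node at which the last of them occurs. Then (6) holds for $t'$, and $w_1(t)\ge w_1(t')/5\ge c\,\delta(t)$. The theorem follows.

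Theorem 2 needs a lower bound on the noise in cells chosen from the data. Let $\tau$ be fixed and $V=n^{-d/(d+4)}$. Call a partition *balanced* if it is obtained by splitting every box of volume greater than $V$, along any coordinate and anywhere in the middle three-fifths. Its number of cells $L$ lies between $1/V$ and $5/V$. For a box $t$, define

$$Z_t=(n|t|)^{-1/2}\sum_{X_i\in t}\{Y_i-m(X_i)\}(1,v_{i1},v_{i2})^T\in R^3 .$$

**Lemma 4** *There is $b>0$ such that, with probability tending to one, every balanced partition has $\|Z_t\|>b$ in at least a tenth of its cells.*

Proof: Condition on $X_i$'s for which the statements about boxes in Lemma 1(a) hold, and put $N=nV$.

Let $H(t')$ be the height of an internal node $t'$. Then $H(t')\le1+C\log(|t'|/V)$, and volumes grow geometrically up each path. Therefore

$$\sum_{t'}H(t')=\int\sum_{t'\ni x}\frac{H(t')}{|t'|}\,dx\le\frac CV\le CL .$$

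For small $\eta$, round the relative position of the cut at $t'$ to a grid of mesh $\eta10^{-H(t')}$ in $[\frac15,\frac45]$. Keep the shape of the tree and the split coordinates. At most $(C/\eta)^L$ rounded trees with $L$ cells arise.

A side of $t'$ is at most $5^{H(t')}$ times the corresponding side of any cell below it, and the heights along a path are distinct. So rounding moves each face of a cell by at most $C\eta$ times the corresponding side length.

Let $t^i$ be the version of the cell $t$ at precision $\eta_i=4^{-i}\eta$. Let $I$ be the last index with $\eta_I\ge N^{-1/4}$. The sum $\sum_t\|Z_{t^{i+1}}-Z_{t^i}\|_1$ is the maximum, over $8^L$ choices of signs, of sums $\sum_a\lambda_a\{Y_a-m(X_a)\}$. Three facts control the coefficients:

- Each observation lies in at most two of the sets $t^i\cup t^{i+1}$.
- The symmetric difference of $t^i$ and $t^{i+1}$ contains at most $C\eta_iN$ observations.
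- On $t^i\cap t^{i+1}$ the weights change by at most $C\eta_iN^{-1/2}$.

Hence $\sum\lambda_a^2\le CL\eta_i$ and $\max|\lambda_a|\le CN^{-1/2}$. By Bernstein's inequality, for a large constant $C_2$, each signed sum exceeds $C_2L\{\eta_i\log(1/\eta_i)\}^{1/2}$ with probability at most $\eta_i^{4L}$.

There are at most $(C/\eta_i)^{2L}$ pairs of rounded trees, so for small $\eta$ the union bound over pairs, signs, $i<I$ and $L$ tends to zero. Lemma 1(b) gives $\|Z_t-Z_{t^I}\|=o(1)$ uniformly. Thus, for all balanced partitions,

$$\sum_t\|Z_t-Z_{t^0}\|\le CL\{\eta\log(1/\eta)\}^{1/2}+o(L).$$

Take $\eta=b^{11/5}$ with $b$ small. The right side is then below $bL/10$. If the conclusion of the lemma fails, some rounded tree has $\|Z_{t^0}\|\le2b$ in at least $4L/5$ cells.

For a fixed rounded tree the $Z_{t^0}$ are independent. They are uniformly asymptotically normal in $R^3$, with covariance bounded below. So each has norm at most $2b$ with probability at most $Cb^3$. The probability of failure is at most

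$$o(1)+\sum_{L\ge1/V}2^L(C/\eta)^L(Cb^3)^{4L/5}\le o(1)+\sum_{L\ge1/V}(Cb^{1/5})^L\to0 .$$

This proves the lemma.

**Proof of Theorem 2:** Given $T$, stop each path at its first node of volume at most $V$. If a terminal node is reached earlier, continue by repeatedly halving a longest side. The result is a balanced partition.

Apply Theorem 1 with $\varepsilon=1/100$, noting that $V/5>V_n$. Halving a longest side keeps $w_1/\delta$ bounded below. So every cell that is not contained in the exceptional set has $w_1\ge c\delta\ge cV^{1/d}$. At most $5\varepsilon/V\le L/20$ cells are contained in that set. By Lemma 4, at least $L/20$ cells $t$ have both $w_1(t)\ge cV^{1/d}$ and $\|Z_t\|>b$. We show that each of them satisfies

$$\sum_{X_i\in t}\{\hat m_T(X_i)-m(X_i)\}^2\ge c. \tag{8}$$

Suppose first that $t$ is a node of $T$. Adding the likelihood equations of the terminal nodes in $t$ shows that $Y_i$ may be replaced by $\hat m_T(X_i)$ in the definition of $Z_t$. The Cauchy–Schwarz inequality gives (8).

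Otherwise $t$ lies in a large terminal node, and $\log\hat m_T$ is affine on $t$. Since $|h''|\ge c$, we have $|\log m-\log\hat m_T|\ge cw_1^2$ on at least half of $t$. By Lemma 1(a), the sum in (8) is at least $cnV\cdot V^{4/d}=c$.

Summing (8) and dividing by $n$ gives the bound $c/(nV)=cn^{-4/(d+4)}$. This proves the theorem.

We turn to large counts. For $j\ge2$ and $\phi(v)$ equal to $1$, $v$ or $|v|-\frac14$, put

$$F_j^\phi(u)=\int\Big\{f\Big(u+\sum_{l\ge2}\beta_lv_l\Big)-\frac12\Big\}\phi(v_j)\,dv_2\cdots dv_d .$$

Below, $u-\log\tau$ stays bounded.

**Lemma 5** *Let $\kappa$ have order $q$, and let $\tau\to\infty$. Then $F_j^\phi=O(\tau^{1/2-\nu})$. If $q<d$, then $|F_2^v|\ge c\tau^{1/2-q}$. The functions $F_2^1$ and $F_2^v$ have Lipschitz constant $O(\tau^{1/2-\min(q,d-1)})$.*

Proof: First suppose that the $o(1)$ term in the definition of order is zero. In (4), write $k-m=\kappa(m)-m+\{\lceil\kappa\rceil-\kappa\}$. The last term is a periodic function of $\kappa$, and it is uniform on $[0,1)$ over a period. By the definition of the $c_i$,

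$$f(\log m)-\tfrac12=-\gamma(2\pi)^{-1/2}m^{1/2-q}+O(m^{-1/2-q})+\text{oscillating terms}.$$

There are finitely many oscillating terms, each of the form $G\{\kappa(m)\}\alpha(m)$. Here $G$ is bounded with period one and mean zero, and $\alpha(m)$ is $m^{-\sigma}$ times a function analytic at infinity. We call $\sigma\ge\frac12$ the degree of the term.

Let $G_1$ be the periodic primitive of $G$ with mean zero, and let $\alpha_1=\alpha/(m\kappa')$. Then

$$G(\kappa)\alpha=\frac d{d\log m}\{G_1(\kappa)\alpha_1\}-G_1(\kappa)\,m\alpha_1' .$$

Both $G_1\alpha_1$ and $G_1m\alpha_1'$ have degree $\sigma+1$. By iteration, a term of degree $\sigma$ is, up to $O(m^{-d})$, the derivative of a finite sum of terms of degree at least $\sigma+1$.

Each integration over a coordinate $v_l$ therefore raises the degree by one. The coordinate carrying $\phi$ is integrated last, by parts. After $s\le d-1$ integrations, the oscillating terms contribute $O(\tau^{-1/2-s})$.

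Now restore the $o(1)$ term. It changes $k$ on a fraction $o(\tau^{1-q})$ of each line parallel to a coordinate axis $v_l$, $l\ge2$, and changes $f$ there by $O(\tau^{-1/2})$. So it alters the integrals by $o(\tau^{1/2-q})$.

Taking $s=d-1$ gives the first two assertions, because $m^{1/2-q}$ is strictly monotone in $v_2$. As in Lemma 3, the derivatives of $F_2^1$ and $F_2^v$ are bounded by a constant times the supremum of the integral of $f-\frac12$ over $v_3,\dots,v_d$. Taking $s=d-2$ gives the last assertion. When $d=2$, it follows directly from $f-\frac12=O(\tau^{-1/2})$. This proves the lemma.

Let $t$ be a large slab of width $w$, and put $A=\sqrt\tau w^2$. Assume that $\kappa(m)-m$ is bounded. By Lemma 1(c) and monotonicity,

$$|k(\hat m_t)-k(m_t^*)|\le k(m_t^*e^\eta)-k(m_t^*e^{-\eta}),\qquad\eta=C(\tau^{-1/2}+w^2)\rho_t .$$

The integral of the right side over $v_2$ telescopes and is at most $C\tau\eta$. Poisson point probabilities are $O(\tau^{-1/2})$. Hence $p_t$ is within $C(1+A)\rho_t$ of $Q\{k(m_t^*),m\}$ in $L^1$.

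If $w\to0$, the orthogonality defining $\ell_t$ gives $r_t=\frac12h''w^2\{v_1^2-\frac1{12}+o(1)\}$. If $\tau\to\infty$ and $A\to0$, the derivative (3) is $\{1+o(1)\}(m/2\pi)^{1/2}$ between $m_t^*$ and $m$. In that case, in $L^1$,

$$p_t=f(\log m_t^*)+A\,\alpha(v_2,\dots,v_d)(v_1^2-\tfrac1{12})+o(A)+O(\rho_t), \tag{9}$$

where $\alpha$ has constant sign and is bounded away from zero and infinity.

The same argument applies to randomized signs. One replaces $k$ by $\tilde\kappa$, and $Q$ by its linear interpolation in the first argument.

**Lemma 6** *Let $\kappa$ have order $q$. There is $C_0$ such that, for $\tau\ge C_0$ and large $n$, every large slab with $A\ge C_0(\tau^{1/2-\nu}+\rho_t)$ has both groups nonempty and $R_1>\max_{j\ge2}R_j$. For randomized signs the same holds with $\tau^{1/2-\nu}$ omitted.*

Proof: Otherwise there is a sequence of counterexamples in which $\tau\to\infty$, $\rho_t\to0$ and $A/(\tau^{1/2-\nu}+\rho_t)\to\infty$. Passing to a subsequence, we may suppose that $A$ converges in $[0,\infty]$.

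*Case 1: $A\to0$.* By Lemma 5, the first term of (9) contributes $o(A)$ to every $s_j$. For randomized signs it contributes nothing. The second term contributes nothing to $s_j$ for $j\ge2$, and contributes $A\int\alpha/96$ to $b_1$. Lemma 2 gives $R_1>R_j$.

In the other two cases we use the normal approximation, which gives $p_t=\Phi\{(m-\hat m_t)/\sqrt m\}+o(1)$ uniformly.

*Case 2: $A\to\infty$.* Along a further subsequence, $r_t/w^2$ converges uniformly to a strictly convex or strictly concave function $r(v_1)$. The orthogonality relations pass to the limit with a positive weight, so $r$ changes sign twice. By Lemma 1(c), $p_t\to1\{r(v_1)>0\}$ in $L^1$.

This limit has $s_j=0$ for $j\ge2$. One of its two groups is an interior interval in $v_1$. If $a_1=0$, that interval is centered, and then $b_1\ne0$. Lemma 2 applies again.

*Case 3: $A$ has a finite positive limit.* Now $w\to0$. Along a subsequence, and after interchanging the groups if necessary,

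$$p_t\to p=\tfrac12+\psi(y^2-\tfrac13),\qquad y=2|v_1|,\qquad\psi(s)=\Phi(\alpha s)-\tfrac12,$$

where $\alpha>0$ depends on $v_2,\dots,v_d$. By Lemma 1(a), the sample correlations converge to those under $p$. We compare these directly.

Fix $\alpha$, and let $E$ denote expectation over the uniform variable $y$. For a positive decreasing function $\lambda$ on $(0,1)$, oddness of $\psi$ gives

$$\int_0^1\psi(u-\tfrac13)\lambda(u)\,du=\int_0^{2/3}\psi(s)\zeta(s)\,ds,$$

where $\zeta(s)=\lambda(\frac13+s)-\lambda(\frac13-s)1\{s<\frac13\}$. The function $\zeta$ changes from negative to positive at $\frac13$. Since $\psi$ is increasing and concave on $[0,\infty)$,

$$\psi(\tfrac13)\int\zeta\ \le\ \int\psi\zeta\ \le\ 3\psi(\tfrac13)\int s\zeta(s)\,ds .$$

The choice $\lambda(u)=1/(2\sqrt u)$ gives $-0.08<\frac12(1-2/\sqrt3)\le E\psi\le0$. The choice $\lambda(u)=1+1/(2\sqrt u)$ gives $E\{\psi\cdot(2y+1)\}\ge\psi(\frac13)(\frac43-2/\sqrt3)>0$. Therefore $E\{\psi\cdot(2y-1)\}>2|E\psi|$.

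Put $D=\frac12-\int p\in[0,0.08]$ and $\sigma^2=\frac14-D^2$. Integrating the last inequality over $v_2,\dots,v_d$ gives $b_1(p)>D/2$. Since $a_1(p)=0$, the Levene correlation for $x_1$ is

$$\sqrt{48}\,b_1/\sigma>0.5\sqrt{48}\,D/\sigma .$$

For $j\ge2$, write $P(S=1\mid v_j)=\frac12-g(v_j)$, so that $0\le g\le0.08$ and $\int g=D$. Then $|a_j|\le D/2$. The correlation with $v_j$ is thus at most $0.25\sqrt{48}\,D/\sigma$, and the group means $\mu_0,\mu_1$ are at most $0.1$ in absolute value.

For $|\mu|\le0.1$ and uniform $v$, the variable $|v-\mu|$ has mean $\frac14+\mu^2$ and stays within $0.35$ of that mean. Its variance is $\frac1{48}+\frac12\mu^2-\mu^4\ge\frac1{48}$. So the covariance of $S$ with Levene's variable is at most

$$0.35D+\sigma^2|\mu_1^2-\mu_0^2|\le0.35D+D^3/(2\sigma^2)\le0.37D$$

in absolute value. The two groups have conditional probabilities at least $0.42$ and $0.5$, so the within-group variance of Levene's variable is at least $0.92/48$. Its correlation with $S$ is therefore at most $0.39\sqrt{48}\,D/\sigma$ in absolute value. Again $R_1>R_j$, and the lemma is proved.

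**Proof of Theorem 3:** For a slab of width $w\ge c\tau^{-\nu/2}$, the assumption on $n$ gives $nw\ge cn^{2/3}$ and

$$\rho_t/A=\{\log n/(n\tau w^5)\}^{1/2}\to0 .$$

By Lemma 6, every slab with $w^2\ge2C_0\tau^{-\nu}$ is split on $x_1$. This proves (a).

For (b) and (c), let $u(x_1)=\log m(x_1,\frac12,\dots,\frac12)$. There is $\eta>0$ such that

$$|F_2^v\{u(x_1)\}|\ge\eta\tau^{1/2-\nu} \tag{10}$$

outside a set of $x_1$ of measure $\varepsilon$. This follows from Lemma 5 if $\nu<d$. If $\nu=d$, it follows from Lemma 3(b) with $s=d-1$, because $|h'|\ge c$.

Suppose that $x$ satisfies (10) and that $\omega(x)<b\tau^{-\nu/2}$, where $b$ is a small constant. Then some slab $t\ni x$ with $b\tau^{-\nu/2}\le w\le5b\tau^{-\nu/2}$ is split on $x_1$.

On this slab, $\log m_t^*(\cdot,\frac12,\dots,\frac12)$ is within $Cw$ of $u(x_1)$. We have $\min(q,d-1)\ge\nu/2$. So Lemma 5 shows that $F_2^1$ and $F_2^v$ vary over this range by at most $Cb\tau^{1/2-\nu}$. In case (c) the same bound follows from $f-\frac12=O(\tau^{-1/2})$.

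Also, $A\le25b^2\tau^{1/2-\nu}$ and $\rho_t=o(A)$. Now (9) gives

$$s_1(p_t)\le Cb\,\tau^{1/2-\nu},\qquad s_2(p_t)\ge(\eta-Cb)\tau^{1/2-\nu}.$$

For small $b$, Lemma 2 yields $R_2>R_1$, a contradiction. This proves the theorem.

**Proofs of Corollary 1 and Theorem 4:** Let $w_n=\{\log n/(n\tau)\}^{1/5}$. In both settings $nw_n\ge n^{3/5}$ for large $n$, and a slab has $\rho_t/A=(w_n/w)^{5/2}$. In Corollary 1 we also have $\tau\to\infty$ and $w_n\ge\tau^{-\nu/2}$. In Theorem 4 take $\tau_0=C_0$.

By Lemma 6, there is $C_3$ such that every slab wider than $C_3w_n$ is split on $x_1$. Stop each path at its first slab of width at most $C_3w_n$. By Lemma 1(d), the terminal slabs have width at least $C_3w_n/5$. Lemma 1(c) then gives

$$\sup|\log\hat m_T-\log m|\le C\max_t(w^2+\tau^{-1/2}\rho_t)\le Cw_n^2,$$

and both results follow.
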